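\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\title{Lost components in relaxed Dirichlet partitions of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osting, White, and Oudet relaxed the Dirichlet $k$-partitioning problem on a graph by means of a penalty $\alpha$. They observed that components can be lost when $\alpha$ is small and suggested $\alpha\approx k\lambda_2$. We show that no multiple of $\lambda_2$ depending only on $k\ge3$ prevents this, and that the worst-case threshold is of order $\sqrt k\,\lambda_k$. Write $\alpha=\kappa\lambda_k$. For $\kappa$ between $5$ and a small multiple of $\sqrt k$, we construct unweighted graphs on which every local minimizer, and every output of the rearrangement algorithm, has $\Omega(k/\kappa^2)$ empty components. Conversely, on any connected weighted graph, a global minimizer has $O(k/\kappa^2)$ empty components if $\kappa\ge C\log^4k$, and none if $\kappa\ge C\sqrt k$. These bounds follow from a universal inequality for the difference of consecutive optimal partition energies.
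\end{abstract}

\section{Introduction}\label{sec:intro}

Let $G$ be a connected weighted graph with vertex set $V$ and Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\cdots$. Osting, White, and Oudet \cite{OWO} proposed to cluster $V$ by solving
\[
\min_{V=\amalg_{i=1}^kV_i}\ \sum_{i=1}^k\lambda(V_i),
\]
where $\lambda(V_i)$ is the first Dirichlet eigenvalue of $V_i$. For computation, they replace the Dirichlet condition by a potential of height $\alpha$ outside $V_i$ and decrease the resulting energy by a rearrangement algorithm.

The choice of $\alpha$ is delicate. If it is very large, every partition into connected sets is a local minimizer \cite[Lemma 3.7]{OWO}, so one would like to keep it small. But an empty component costs only $\alpha$, and for small $\alpha$ the method was seen to return fewer than $k$ clusters. Most experiments in \cite{OWO} use $\alpha\approx k\lambda_2$. The authors suggest that $\lambda_2$ sets the right scale and leave a precise statement open \cite[\S3.1, \S5]{OWO}.

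In this paper, we determine how large $\alpha$ must be, in the worst case, for the relaxation to keep its components. Write $\alpha=\kappa\lambda_k$. For $5\le\kappa\le\sqrt{ck}$, we construct an unweighted graph on which the algorithm loses at least $\lfloor ck/\kappa^2\rfloor$ components from \emph{every} initialization (Theorem \ref{thm:lower}). For $\kappa\ge C\log^4k$, a global minimizer loses at most $Ck/\kappa^2$ components on any connected graph (Theorem \ref{thm:upper}). Here $c$ and $C$ are absolute constants. The threshold for losing none is therefore
\[
\alpha\asymp\sqrt k\,\lambda_k .
\]
As $\kappa/\sqrt k\to\infty$, global minimizers of the relaxation solve the original problem within a factor $2+o(1)$, uniformly in the graph. For $k\ge3$, no rule $\alpha=\kappa(k)\lambda_2$ prevents the loss of components (Proposition \ref{prop:l2}).

The upper bounds come from an inequality that also applies to the unrelaxed problem. If $\Lambda^\alpha_k$ denotes the optimal energy with $k$ components, then
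\[
\Lambda_k^\alpha-\Lambda_{k-1}^\alpha\le C\sqrt k\,\lambda_k\qquad\text{for all }\alpha\in(0,\infty].
\]
The square root has a simple origin. A new component may have to take some room from each of the old ones. The cost is a cross term between its energy, of order $\lambda_k$, and their total energy, which in our example is of order $k\lambda_k$.

\paragraph{Outline.}
The model and earlier work are reviewed in \S\ref{sec:model}. The examples are constructed in \S\ref{sec:lower}, and the matching bounds are proved in \S\ref{sec:upper}. Limitations and open questions are collected in \S\ref{sec:disc}.

\section{The relaxed partitioning model}\label{sec:model}

Throughout, the graph is finite and connected, with symmetric edge weights $w_{xy}\ge0$ and vertex masses $m_x>0$, and $2\le k\le|V|$. In \cite{OWO}, $m_x$ is the $r$-th power of the degree, with $r\in[0,1]$. Inner products and norms of functions are those of $\ell^2(V,m)$, and $|\cdot|$ is the Euclidean norm. On an edge $\{x,y\}$, write $|\nabla f|=|f(x)-f(y)|$. For scalar or vector-valued $f$, let
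\[
\cE(f)=\sum_{\{x,y\}}w_{xy}|\nabla f|^2=\langle f,\Delta f\rangle,
\qquad
\Delta f(x)=\frac1{m_x}\sum_yw_{xy}\big(f(x)-f(y)\big).
\]
For $S\subset V$ and $0<\alpha<\infty$, define
\[
q_S(f)=\cE(f)+\alpha\|\one_{S^c}f\|^2,\qquad \lambda^\alpha(S)=\min_{\|f\|=1}q_S(f).
\]
The positive normalized minimizer $\psi_S$ is the \emph{ground state} of $S$. The eigenvalue $\lambda^\alpha(S)$ is nonincreasing in $S$, and $\lambda^\alpha(\emptyset)=\alpha$. As $\alpha\to\infty$, it increases to the Dirichlet eigenvalue $\lambda^\infty(S)=\lambda(S)$, the infimum of $\cE(f)$ over normalized $f$ supported in $S$ \cite[Lemma 3.1]{OWO}. Put $\Lambda_0^\alpha=0$ and
\begin{equation}\label{eq:relaxed}
\Lambda_j^\alpha=\min_{V=\amalg_{i=1}^jV_i}\ \sum_{i=1}^j\lambda^\alpha(V_i),
\end{equation}
where components may be empty. By monotonicity, the minimum is the same over families of $j$ disjoint sets.

In \cite{OWO}, the indicator functions of the $V_i$ are further relaxed to a partition of unity $\{\phi_i\}$, but every local minimizer consists of indicator functions \cite[Theorem 3.2]{OWO}. Call a partition \emph{stationary} if
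\[
\psi_{V_i}(x)=\max_l\psi_{V_l}(x)\qquad\text{for all $i$ and all }x\in V_i.
\]
The derivative of the energy with respect to $\phi_i(x)$ is $-\alpha m_x\psi_{V_i}(x)^2$, so local minimizers are stationary. The rearrangement algorithm repeatedly gives each vertex to a component whose ground state is largest there. It terminates \cite[Theorem 3.5]{OWO}, and its output is stationary.

\paragraph{Penalized eigenvalues.}
The relaxation comes from work of Bourdin, Bucur, and Oudet \cite{BBO} on Euclidean domains. In that setting, Bogosel and Velichkov \cite{BV} estimated the error in the penalized eigenvalues. For the unrelaxed graph problem, Osting and Reeb \cite{OR} proved consistency on random geometric graphs, and Hofmann, Kennedy, Mugnolo, and Pl\"umer \cite{HKMP} developed an existence theory covering infinite graphs. We know of no earlier result identifying the threshold at which components are lost.

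\paragraph{Higher-order Cheeger inequalities.}
Lee, Oveis Gharan, and Trevisan \cite[Theorem 1.5]{LOT} found $k$ disjointly supported functions with Rayleigh quotients $O(k^6)\lambda_k$. Li \cite{Li} recently obtained $k$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$, which is optimal. Constructions of disjoint functions bound the total $\Lambda_k^\infty$. This total is at least $\lambda_1+\dots+\lambda_k$, which can equal $(k-1)\lambda_k$. Hence bounding the increment by the total cannot give a factor of smaller order than $k$. We instead modify an optimal partition.

Lemma \ref{lem:loc} below is a variant of the localization method of \cite{LOT}, proved here in the form we need. A dimension count with one linear constraint per set, related to the one we use, appears in \cite[Lemma 6.3]{Li}. We also use three classical tools: splitting along a second eigenfunction, the ground state transform, and logarithmic cutoffs.

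\section{Graphs on which components are lost}\label{sec:lower}

In this section all masses equal $1$, which is the case $r=0$. The examples transfer to every $r$ after adding loops that equalize the degrees, since $\Delta$ is then only multiplied by a constant.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Whenever $5\le\kappa\le\sqrt{ck}$, there is a connected unweighted graph on which, for $\alpha=\kappa\lambda_k$, every stationary $k$-partition has at least $\lfloor ck/\kappa^2\rfloor$ empty components.
\end{theorem}

Let $s=\lceil3^{67}\kappa\rceil$, $N=64s^2$, and $p=\lfloor k/(2N+1)\rfloor$. For a suitable $c$ we have $p\ge\lfloor ck/\kappa^2\rfloor\ge1$. A \emph{core} is the graph on $\mathbb Z_{64}\times[s]\times[s]$ in which $(i,a,b)$ is joined to its $s$ \emph{successors} $(i+1,b,e)$, $e\in[s]$. It is $2s$-regular. After $t\ge2$ steps to uniformly random successors, a walk from layer $i$ is uniform on layer $i+t$. In particular, a core is connected.

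Take $p$ cores, choose a vertex in each, and join the chosen vertices in a path. Attach $k-p$ leaves so that every core vertex has between two and five of them. This is possible because $2pN\le k-p\le5pN$.

The pendant edges form $pN<k$ disjoint stars, whose nonzero eigenvalues lie in $[1,6]$. Hence $\lambda_k\ge1$. The functions that are constant on each core form a space of dimension $k$, on which $\cE(f)\le(6+4/N)\|f\|^2$. Hence $\lambda_k\le7$, and
\[
5\le\alpha\le3^{-65}s.
\]
The theorem follows from a comparison of two kinds of ground states.

\begin{lemma}\label{lem:compare}
(a) If $S$ contains exactly one leaf, and the neighbor $x$ of that leaf is not in $S$, then $\psi_S(x)>1/(4s)$.

(b) If $S$ contains no leaf, then $\psi_S\le1/(4s)$ everywhere.
\end{lemma}

\begin{proof}
Write $\psi=\psi_S$.

(a) Let $z$ be the leaf in $S$. Testing with $\one_{\{z\}}$ gives $\lambda^\alpha(S)\le1$. Any other leaf $z'$, with neighbor $y$, contributes to $q_S(\psi)$ at least
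\[
\big(\psi(z')-\psi(y)\big)^2+5\psi(z')^2\ \ge\ \tfrac34\psi(y)^2+2\psi(z')^2.
\]
Each core vertex other than $x$ has at least two such leaves, and $x$ carries the potential $\alpha$. Thus $1\ge\frac32(1-\psi(z)^2)$, so $\psi(z)\ge1/\sqrt3$. The degree of $x$ is at most $2s+7$, and the eigenvalue equation at $x$ gives $(2s+7+\alpha)\psi(x)\ge\psi(z)$. This implies (a).

(b) Since $\lambda^\alpha(S)\le\alpha$, the equation at a leaf shows that $\psi$ is no larger there than at its neighbor. So $M=\max\psi$ is attained at a core vertex $x_0$. Put $h=M-\psi\ge0$, and let $P$ denote averaging over successors. We have $\Delta\psi\le\alpha M$, and all degrees are at most $3s$. Therefore $Ph\le3h+\alpha M/s$ on the core of $x_0$. Iterating gives
\[
P^th(x_0)\le\frac{3^t\alpha M}{2s}\le\frac M2\qquad(2\le t\le65).
\]
These are the averages of $h$ over the $64$ layers. The average of $\psi$ over this core is thus at least $M/2$. By Cauchy--Schwarz, it is at most $N^{-1/2}=1/(8s)$.
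\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider a partition with more than $k-p$ nonempty components. Let $b$ of them contain a leaf and let $a$ of them contain none, so that $a>k-p-b\ge0$. At most $2(k-p-b)<2a$ leaves share their component with another leaf. The leafless components contain at least $a$ core vertices, which have at least $2a$ leaves. Hence some vertex $x$ in a leafless component $S'$ is adjacent to a leaf that is the only leaf of its component $S$. Lemma \ref{lem:compare} gives $\psi_S(x)>\psi_{S'}(x)$, so the partition is not stationary.
\end{proof}

A simpler example explains why we measure $\alpha$ against $\lambda_k$ and not $\lambda_2$.

\begin{prop}\label{prop:l2}
For every $k\ge3$ and $\kappa>0$, there is a connected weighted graph on which, for $\alpha=\kappa\lambda_2$, every $k$-partition attaining $\Lambda_k^\alpha$ has only two nonempty components.
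\end{prop}

\begin{proof}
Take two $k$-cliques with edge weights $R\ge1$ and join them by a perfect matching with unit weights. Then $\lambda_2=2$, so $\alpha$ does not depend on $R$. Suppose that $S$ contains fractions $a$ and $b$ of the cliques. As $R\to\infty$, its ground state becomes constant on each clique, and a $2\times2$ computation gives
\[
\lambda^\alpha(S)\to\alpha-\tfrac\alpha2(a+b)-g(a-b),\qquad g(t)=\sqrt{1+\alpha^2t^2/4}-1.
\]
The energy of a partition therefore tends to $(k-1)\alpha-\sum_ig(a_i-b_i)$. We have $\sum_i|a_i-b_i|\le2$. Also $g(t)\le g(1)|t|$ on $[-1,1]$, with equality only when $|t|\in\{0,1\}$. So the limit is smallest exactly when the two cliques are components. There are finitely many partitions, so a large $R$ suffices.
\end{proof}

\section{The cost of an additional component}\label{sec:upper}

We return to arbitrary weights and masses. The letter $C$ denotes an absolute constant, whose value may change, and $A\lesssim B$ means $A\le CB$.

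\begin{theorem}\label{thm:gap}
For every connected graph, every $\alpha\in(0,\infty]$, and every $1\le j\le k$,
\[
\Lambda_j^\alpha-\Lambda_{j-1}^\alpha\ \lesssim\ \left(\sqrt{\frac k{k-j+1}}+\log^4k\right)\lambda_k.
\]
In particular, $\Lambda_k^\alpha-\Lambda_{k-1}^\alpha\lesssim\sqrt k\,\lambda_k$.
\end{theorem}

Before proving this, we deduce the converse of Theorem \ref{thm:lower}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds on every connected graph. Let $\alpha=\kappa\lambda_k<\infty$, and let $V=\amalg_{i=1}^kV_i$ attain $\Lambda_k^\alpha$.
\begin{enumerate}
\item[(a)] If $\kappa\ge C\log^4k$, at most $Ck/\kappa^2$ components are empty. If $\kappa\ge C\sqrt k$, none is empty.
\item[(b)] If $0<\varepsilon<1$ and $\kappa\ge C\sqrt k/\varepsilon^2$, then
\[
\sum_{i=1}^k\lambda(V_i)\le\frac2{(1-\varepsilon)^2}\,\Lambda_k^\alpha\le\frac2{(1-\varepsilon)^2}\,\Lambda_k^\infty.
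\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that $e\ge1$ components are empty. Then $\Lambda_k^\alpha\ge\Lambda_{k-e}^\alpha+e\alpha$. Every increment is at most $\alpha$, because an empty component can always be added. So each of the last $e$ increments equals $\alpha$. Theorem \ref{thm:gap} with $j=k-e+1$ gives $\kappa\lesssim\sqrt{k/e}+\log^4k$, and both claims follow.

(b) Let $\psi_i=\psi_{V_i}$ and $h_i=\max_{l\ne i}\psi_l$. By stationarity,
\[
\Lambda_k^\alpha=\sum_l\cE(\psi_l)+\alpha\big(k-\|\max(\psi_i,h_i)\|^2\big).
\]
Giving each vertex to a largest $\psi_l$ with $l\ne i$ shows that
\[
\Lambda_{k-1}^\alpha\le\sum_{l\ne i}\cE(\psi_l)+\alpha\big(k-1-\|h_i\|^2\big).
\]
Subtracting, we find $\alpha\|\min(\psi_i,h_i)\|^2\le\Lambda_k^\alpha-\Lambda_{k-1}^\alpha\le\varepsilon^2\alpha$. Hence $g_i=(\psi_i-h_i)_+$ has norm at least $1-\varepsilon$, and it is supported in $V_i$.

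The map $\mathbb R^k\to\mathbb R^k$ taking $(\psi_i(x))_i$ to $(g_i(x))_i$ is continuous and piecewise linear. On each piece, its only nonzero coordinate is a difference of two input coordinates, so it is $\sqrt2$-Lipschitz. Thus $\sum_i\cE(g_i)\le2\sum_i\cE(\psi_i)\le2\Lambda_k^\alpha$.
\end{proof}

The plan for Theorem \ref{thm:gap} is as follows. If the increment is large, splitting a component is expensive, so components with small eigenvalues satisfy a Poincar\'e inequality. We use this to find a space of low-energy functions that live mostly where the ground states of these components are small. From this space we build new components, which replace those with large eigenvalues.

\subsection{Cutoff functions}

For $h\ge0$, put $\cE_h(\theta)=\sum_{\{x,y\}}w_{xy}h(x)h(y)|\nabla\theta|^2$. This is nondecreasing in $h$, and $\cE_1=\cE$. Let $t\ge0$, let $\Theta$ take values in a unit sphere, and let $\xi_l\colon V\to[0,1]$ have disjoint supports. The following are checked edge by edge:
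\begin{align}
\cE(h\theta)&=\cE_h(\theta)+\langle h\Delta h,\theta^2\rangle,\label{eq:gs}\\
\cE_h(t\Theta)&=\cE_h(t)+\cE_{ht}(\Theta),\label{eq:polar}\\
\sum_l\cE_h(t\xi_l)&\le2\cE_h(t)+2\sum_l\cE_{ht}(\xi_l).\label{eq:product}
\end{align}
For \eqref{eq:product}, assume $t(y)\le t(x)$ and write the difference as $(t(x)-t(y))\xi_l(x)+t(y)(\xi_l(x)-\xi_l(y))$. Also, two nonnegative functions with disjoint supports cannot both increase along an edge. So for nonnegative $g_l$ with disjoint supports,
\begin{equation}\label{eq:disjoint}
\cE_h\Big(\sum_lg_l\Big)\le\sum_l\cE_h(g_l),\qquad \cE(g_1)+\cE(g_2)\le\cE(g_1-g_2).
\end{equation}

\begin{lemma}\label{lem:loc}
Let $f\ge0$, let $\Theta$ map $V$ to the unit sphere of $\mathbb R^D$, and let $0<\beta\le\frac12$. Let $\nu$ be a measure on $V$ with $\nu(V)\ge(1-\beta)D$ and $\sum_x\nu(x)(\Theta(x)\cdot e)^2\le1$ for all unit vectors $e$. Then there are at least $(1-11\beta)D$ disjointly supported functions $\chi_l\colon V\to[0,1]$ with
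\[
\nu\{\chi_l=1\}\ge\tfrac18,\qquad\sum_l\cE_f(\chi_l)\lesssim\beta^{-4}\log^3(D/\beta)\,\cE_f(\Theta).
\]
\end{lemma}

\begin{proof}
Note that $\nu(V)\le D$. Let $d=\lceil\log_2(D/\beta)\rceil$ and $\gamma=\beta^{3/2}/(4d)$. Let $\Gamma$ be a $d\times D$ matrix of independent standard Gaussians. Independently, tile $\mathbb R^d$ by a uniformly shifted grid of cubes of side $\sqrt\beta/2$. For each cube $Q$, set
\[
\chi_Q(x)=\min\{1,\operatorname{dist}(\Gamma\Theta(x),Q^c)/\gamma\},\qquad M_Q=\nu\{\chi_Q=1\}.
\]
A point is within $\gamma$ of the boundary of its cube with probability at most $\beta$, so $\E\sum_QM_Q\ge(1-2\beta)D$.

Fix $x$. The vertices $y$ with $|\Theta(y)-\Theta(x)|\le\sqrt\beta$ satisfy $(\Theta(y)\cdot\Theta(x))^2\ge1-\beta$, so their total measure is at most $1+2\beta$. Any other $y$ is mapped to the same cube as $x$ with probability at most $2^{-d}\le\beta/D$. Hence $\E\sum_QM_Q^2\le(1+3\beta)D$.

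At most two of the $\chi_Q$ vary along any edge. Thus $\Xi=\sum_Q\cE_f(\chi_Q)$ has expectation at most $\Xi_0=2d\gamma^{-2}\cE_f(\Theta)$. Combining the three estimates, and reading $0/0$ as $0$, we find an outcome with
\[
\sum_Q(2M_Q-M_Q^2)\ \ge\ (1-8\beta)D+\beta D\,\Xi/\Xi_0.
\]
The left side is at most $2D$, so $\Xi\le5\Xi_0/\beta=160\,d^3\beta^{-4}\cE_f(\Theta)$.

Let each cube with $M_Q\ge\frac18$ form a group. Merge the others greedily into groups of total mass in $[\frac18,\frac14)$, leaving a remainder of mass less than $\frac18$. Each group contributes at most $1$ to the left side above, and the remainder at most $\frac14$. If there are $D'$ groups, then $D-D'\le8\beta D+\frac14$. Since $D-D'$ is an integer, $D-D'\le11\beta D$. Now sum the $\chi_Q$ in each group and use \eqref{eq:disjoint}.
\end{proof}

\subsection{The components of an optimal partition}

It suffices to prove Theorem \ref{thm:gap} for finite $\alpha$, since $\Lambda_j^\alpha\to\Lambda_j^\infty$. Write
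\[
\lambda=\lambda_k,\qquad\Lambda=\Lambda_{j-1}^\alpha,\qquad\mu=\Lambda_j^\alpha-\Lambda_{j-1}^\alpha.
\]
The claimed bound increases with $j$. We may therefore assume that $\mu$ is positive and is the largest of the first $j$ increments. Then any $\ell\le j$ disjoint sets satisfy
\begin{equation}\label{eq:opt}
\sum_{i=1}^\ell\lambda^\alpha(S_i)\ \ge\ \Lambda+\mu-(j-\ell)\mu.
\end{equation}
Fix a partition $V_1,\dots,V_{j-1}$ attaining $\Lambda$, with ground states $\psi_i$ and eigenvalues $a_i=\lambda^\alpha(V_i)$. Let $\E_i$ and $\Var_i$ refer to the probability measure $m_x\psi_i(x)^2$. For vector-valued $\theta$, $\Var_i\theta$ means $\E_i|\theta-\E_i\theta|^2$. By \eqref{eq:gs},
\begin{equation}\label{eq:gsi}
q_{V_i}(\theta\psi_i)=a_i\|\theta\psi_i\|^2+\cE_{\psi_i}(\theta).
\end{equation}

\begin{lemma}\label{lem:poincare}
If $a_i\le\mu/2$, then $\frac\mu4\Var_i\theta\le\cE_{\psi_i}(\theta)$ for all $\theta$.
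\end{lemma}

\begin{proof}
Let $(a',g)$ be a second eigenpair of $\Delta+\alpha\one_{V_i^c}$. Then $g$ changes sign, and testing its equation with $g_\pm$ gives $q_{V_i}(g_\pm)\le a'\|g_\pm\|^2$. Split $V_i$ into $V_i\cap\{g>0\}$ and $V_i\cap\{g\le0\}$. The test functions $g_\pm$ show that both pieces have eigenvalue at most $a'$. Thus $\mu\le2a'-a_i$, and $a'-a_i\ge\mu/4$. Apply \eqref{eq:gsi} to each coordinate of $\theta-\E_i\theta$.
\end{proof}

For $0<\delta\le\frac12$, define
\[
J=\{i:a_i\le\delta\mu\},\qquad n(\delta)=j-|J|,\qquad \rho=\Big(\frac{\delta^2}{m(V)}+\sum_{i\in J}\psi_i^2\Big)^{1/2}.
\]
Exactly $n(\delta)-1$ components have $a_i>\delta\mu$. The constant term keeps $\rho$ positive when $J$ is empty. By Cauchy--Schwarz, $\rho(x)\rho(y)\ge\delta^2/m(V)+\sum_{i\in J}\psi_i(x)\psi_i(y)$. Together with $\Delta\psi_i\le a_i\psi_i$ and Lemma \ref{lem:poincare}, this gives
\begin{gather}
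\rho\Delta\rho\le\sum_{i\in J}a_i\psi_i^2,\qquad\cE(\rho)\le\Lambda,\label{eq:sub}\\
\frac\mu4\sum_{i\in J}\Var_i\theta\le\sum_{i\in J}\cE_{\psi_i}(\theta)\le\cE_\rho(\theta).\label{eq:poincare}
\end{gather}

Let $X$ be the span of the first $k$ eigenfunctions of $\Delta$. Given a subspace $Y\subset X$ of dimension $D\ge1$, let the coordinates of $F\colon V\to\mathbb R^D$ be an orthonormal basis of $Y$, and put
\[
f=|F|,\qquad\Theta=F/f,\qquad U=F/\rho,\qquad u=|U|.
\]
Where $F=0$, let $\Theta$ be any unit vector. For $i\in J$ and any scalar function $h$,
\begin{equation}\label{eq:iso}
\cE(f)+\cE_f(\Theta)\le D\lambda,\qquad\sum_{l\in J}\E_lu^2\le D,\qquad|\E_i(hU)|\le(\E_ih^2)^{1/2}.
\end{equation}
The first inequality uses \eqref{eq:polar}. The last holds because $\E_i(U\cdot e)^2\le\|F\cdot e\|^2=1$ for each unit vector $e$.

Call $Y$ \emph{$\delta$-free} if $\sum_{i\in J}|\E_iU|\le\delta^2D$. This does not depend on the basis. Let $D(\delta)$ be the largest dimension of a $\delta$-free subspace. The common kernel in $X$ of the functionals $g\mapsto\E_i(g/\rho)$, $i\in J$, is $\delta$-free. Hence
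\begin{equation}\label{eq:dim}
D(\delta)\ge k-|J|\ge\max\{n(\delta),\,k-j+1\}.
\end{equation}
The next lemma shows that a large total energy forces a large free subspace.

\begin{lemma}\label{lem:total}
We have $\Lambda\le C_\delta k\lambda+2\mu D(\delta)$, where $C_\delta$ depends only on $\delta$.
\end{lemma}

\begin{proof}
Take $Y=X$ and $\varepsilon=\delta^2$, and let $v_i=\E_iU\in\mathbb R^k$, so that $|v_i|\le1$. Go through $J$ in order, selecting $i$ whenever $v_i$ is at distance more than $\varepsilon$ from the span of the previously selected vectors. Let $I$ be the set selected. The orthogonal complement of $\{v_i:i\in I\}$ defines a $\delta$-free subspace, since its dimension $k-|I|$ exceeds $|J\setminus I|$. Hence $k-|I|\le D(\delta)$. For $i\in I$ we have $|v_i|>\varepsilon$, and the unit vectors $e_i=v_i/|v_i|$ are more than $\varepsilon$ apart. We show that $\Theta$ concentrates near $e_i$ for most $i\in I$.

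Put $\tau=\varepsilon^2/32$, $L=6/\tau^2$, and $\tau'=\tau\exp(-L)$. Define
\[
\tilde f=\max(f,\tau'\rho),\qquad\zeta=\min\Big\{1,\frac1L\log\frac{\tilde f}{\tau'\rho}\Big\},\qquad Z=\zeta\Theta.
\]
Then $\zeta=1$ on $\{u\ge\tau\}$, and $\rho\zeta\le f/\tau'$. Using $ab(\log a-\log b)^2\le(a-b)^2$ and $\rho\le\tilde f/\tau'$, we get
\[
\rho(x)\rho(y)|\nabla\zeta|^2\le\frac2{L^2}\Big(\frac{|\nabla\tilde f|^2}{\tau'^2}+|\nabla\rho|^2\Big)\le\frac{|\nabla f|^2}{\tau'^2}+\frac{4|\nabla\rho|^2}{L^2}.
\]
By \eqref{eq:polar}, \eqref{eq:sub}, and \eqref{eq:iso}, $\cE_\rho(Z)\le k\lambda/\tau'^2+4\Lambda/L^2$. Let $b$ be the number of $i\in I$ with $\Var_iZ>\tau^4$. By \eqref{eq:poincare},
\begin{equation}\label{eq:bad}
\mu b\le C_\delta k\lambda+\Lambda/2.
\end{equation}

For each remaining $i\in I$, let $A=\{|Z-\E_iZ|\le\tau,\ u\ge\tau\}$ and $v'=\E_i(\one_AU)$. Chebyshev's inequality and \eqref{eq:iso} give $|v'-v_i|\le2\tau$. In particular,
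\[
\|\one_Af\|^2\ge\E_i(\one_Au^2)\ge|v'|^2\ge\varepsilon^2/4.
\]
The set $\Theta(A)$ has diameter at most $2\tau$, and $v'$ is a positive multiple of a point of its convex hull. For nonzero vectors, $\big|z/|z|-z'/|z'|\big|\le2|z-z'|/|z'|$. Using this twice, we find $|\Theta-e_i|\le4\tau+4\tau/\varepsilon\le\varepsilon/4$ on $A$.

The $|I|-b$ functions $f\cdot(\varepsilon/2-|\Theta-e_i|)_+$ therefore have squared norms at least $\varepsilon^4/64$. Their supports are disjoint, and their total energy is at most $4k\lambda$ by \eqref{eq:product}. Applying \eqref{eq:opt} to the supports gives $\Lambda\le C_\delta k\lambda+\mu(D(\delta)+b)$. Now use \eqref{eq:bad}.
\end{proof}

\subsection{Making room for new components}

Let $T_s$ be the radial projection of $\mathbb R^D$ onto the ball of radius $s$. The next estimate is the source of the square root: the term $s^2\Lambda$ that one would expect on the right cancels.

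\begin{lemma}\label{lem:flux}
For every nonzero subspace $Y\subset X$ and every $s>0$,
\[
\cE_\rho(T_sU)+\cE\big((f-s\rho)_+\big)\le D\lambda+2s\sqrt{\Lambda D\lambda}+2s\sum_{i\in J}a_i\,\E_i\min(u,s).
\]
\end{lemma}

\begin{proof}
Let $t=\min(u,s)$, so that $(s\rho-f)_+=\rho(s-t)$. By \eqref{eq:gs} and \eqref{eq:sub},
\begin{align*}
\cE\big((s\rho-f)_+\big)&=\cE_\rho(t)+s^2\cE(\rho)-\langle\rho\Delta\rho,\,t(2s-t)\rangle\\
&\ge\cE_\rho(t)+s^2\cE(\rho)-2s\sum_{i\in J}a_i\E_it.
\end{align*}
By \eqref{eq:disjoint} and Cauchy--Schwarz,
\[
\cE\big((s\rho-f)_+\big)+\cE\big((f-s\rho)_+\big)\le\cE(s\rho-f)\le s^2\cE(\rho)+2s\sqrt{\Lambda D\lambda}+\cE(f).
\]
Combine these with $\cE_\rho(T_sU)\le\cE_\rho(t)+\cE_f(\Theta)$, which follows from \eqref{eq:polar} and $\rho t\le f$.
\end{proof}

To control the last sum in Lemma \ref{lem:flux}, we assume that the $a_i$ do not accumulate too quickly below $\delta\mu$:
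\begin{equation}\label{eq:regular}
n(2^{-l}\delta)\le2^{80l}D\qquad\text{for all integers }l\ge0.
\end{equation}
This will be arranged by the choice of $\delta$. In the next two lemmas, the implied constants do not depend on $\delta$.

\begin{lemma}\label{lem:absorb}
Let $\delta$ be below a sufficiently small absolute constant. Let $Y$ be $\delta$-free, with dimension $D$ satisfying \eqref{eq:regular}, and suppose that $R:=D\lambda+\sqrt{\Lambda D\lambda}\le\delta^2\mu D$. Then $W=T_2U$ satisfies
\[
B:=\sum_{i\in J}a_i\E_i|W|\lesssim\delta^2\mu D,\qquad M:=\sum_{i\in J}\E_i|W|^2\lesssim\delta^2D.
\]
\end{lemma}

\begin{proof}
All sums over $i$ are over $J$. Put $N=\delta^2\mu D+B$ and $\eta=D\lambda/R$. Then $0<\eta\le1$ and $\eta\Lambda\le R$. For $\eta\le s\le2$, the right side in Lemma \ref{lem:flux} is at most $3sN$, and $T_sU=T_sW$. By \eqref{eq:poincare},
\begin{equation}\label{eq:scales}
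\sum_i\Var_i(T_sW)\le12sN/\mu\qquad(\eta\le s\le2).
\end{equation}

We have $U-W=hU$ with $0\le h\le|W|/2$. By \eqref{eq:iso},
\[
(\E_i|W|^2)^{1/2}\le(\Var_iW)^{1/2}+|\E_iU|+\tfrac12(\E_i|W|^2)^{1/2}.
\]
Since $|\E_iU|\le1$ and $Y$ is $\delta$-free, this and \eqref{eq:scales} give $M\lesssim N/\mu$. By Cauchy--Schwarz and \eqref{eq:iso}, $\sum_i\E_i|U-W|\le\sqrt{DM}/2$. As $a_i\le\delta\mu$, it follows that
\begin{equation}\label{eq:means}
\sum_ia_i|\E_iW|\lesssim\delta^2\mu D+\sqrt{\delta^2\mu D\,N}.
\end{equation}

From now on, $s$ ranges over $\{2,1,\frac12,\dots\}$. For $|z|,|z'|\le2$ and $\sigma>0$,
\[
|z-z'|\le2\sigma+\frac{|z|+|z'|}4+\sum_{s\ge\sigma}\frac2s|T_sz-T_sz'|^2.
\]
Indeed, this is clear if $y:=\max(|z|,|z'|)\le\sigma$. Otherwise, use $|z-z'|\le y/4+|z-z'|^2/y$ and the term with $s/2<y\le s$. Apply the inequality to $W$ and an independent copy $W'$. Since $\E_i|W|\le|\E_iW|+\E_i|W-W'|$, we obtain
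\begin{equation}\label{eq:L1}
\E_i|W|\le2|\E_iW|+4\sigma_i+8\sum_{s\ge\sigma_i}\frac{\Var_i(T_sW)}s
\end{equation}
for any $\sigma_i>0$. Choose $\sigma_i=\max\{\eta,\ \delta(a_i/(\delta\mu))^{80}\}$.

By \eqref{eq:regular}, at most $2^{80(l+1)}D$ indices have $2^{-l-1}<a_i/(\delta\mu)\le2^{-l}$. Hence
\[
\sum_ia_i\sigma_i\le\eta\Lambda+\delta^2\mu D\sum_{l\ge0}2^{80(l+1)-81l}\lesssim\delta^2\mu D.
\]
If $s\ge\sigma_i$, then $s\ge\eta$ and $a_i\le\sqrt\delta\,\mu s^{1/80}$. So \eqref{eq:scales} gives
\[
\sum_ia_i\sum_{s\ge\sigma_i}\frac{\Var_i(T_sW)}s\le12\sqrt\delta\,N\sum_ss^{1/80}\lesssim\sqrt\delta\,N.
\]
Multiply \eqref{eq:L1} by $a_i$, sum over $i$, and use \eqref{eq:means}. The result is
\[
N\lesssim\delta^2\mu D+\sqrt{\delta^2\mu D\,N}+\sqrt\delta\,N.
\]
For small $\delta$, this implies $N\lesssim\delta^2\mu D$, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:exchange}
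There is an absolute constant $\delta_0\in(0,\frac13]$ such that, if $\delta\le\delta_0$ and $D=D(\delta)$ satisfies \eqref{eq:regular}, then
\[
\mu<\delta^{-10}\log^3(D/\delta)\,\lambda+\delta^{-2}\sqrt{\Lambda\lambda/D}.
\]
\end{lemma}

\begin{proof}
Suppose not, and let $Y$ be $\delta$-free of dimension $D$. Then Lemma \ref{lem:absorb} applies. Put $t=\min(u,1)$ and $g=(f-\rho)_+$. By that lemma, Lemma \ref{lem:flux} with $s=1$, and \eqref{eq:polar},
\begin{equation}\label{eq:small}
\cE_\rho(t)+\cE(g)\lesssim\delta^2\mu D,\qquad\|\rho W\|^2\le M+4\delta^2\lesssim\delta^2D.
\end{equation}
The measure $\nu(x)=m_xf(x)^2\one_{\{u\ge2\}}(x)$ has total mass at least $D-\|\rho W\|^2$. By orthonormality, it satisfies the hypotheses of Lemma \ref{lem:loc} with $\beta=C_1\delta^2$, for an absolute $C_1\ge1$. We may assume $11\beta\le\frac12$. We obtain at least $(1-11\beta)D$ cutoffs $\chi_l$ with
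\[
\sum_l\cE_f(\chi_l)\lesssim\delta^{-8}\log^3(D/\delta)\,D\lambda\le\delta^2\mu D.
\]
Define
\[
\varphi_l=g\,(2\chi_l-1)_+,\qquad\omega_l=t\min(1,2\chi_l),\qquad c_l=\cE(\varphi_l)+\cE_\rho(\omega_l)+\mu\|\rho\omega_l\|^2.
\]
Then $\omega_l=1$ on the support of $\varphi_l$. Also $\|\varphi_l\|^2\ge\frac1{32}$, because $g\ge f/2$ on $\{u\ge2\}$. Since $g\le f$ and $\rho t\le f$, \eqref{eq:product} and \eqref{eq:small} give $\sum_lc_l\lesssim\delta^2\mu D$.

Let $n=n(\delta)$, so that $1\le n\le D$. Keep the $n$ indices with smallest $c_l$, or all of them if there are fewer. At least $(1-11\beta)n$ are kept, and their costs sum to at most $C\delta^2\mu n$. Let $\omega$ be the sum of the kept $\omega_l$, and let $S$ be the union of the supports of the kept $\varphi_l$. By \eqref{eq:disjoint},
\[
\cE_\rho(\omega)+\mu\|\rho\omega\|^2\lesssim\delta^2\mu n.
\]
Let $J'=\{i\in J:\E_i\omega^2\le\frac14\}$. Then $|J\setminus J'|\le4\|\rho\omega\|^2\lesssim\delta^2n$. For $i\in J'$, the function $(1-\omega)\psi_i$ vanishes on $S$ and has norm at least $\frac12$. So \eqref{eq:gsi} gives
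\[
\lambda^\alpha(V_i\setminus S)\le a_i+4\cE_{\psi_i}(\omega).
\]

Consider the sets $V_i\setminus S$ for $i\in J'$, together with the supports of the kept $\varphi_l$. They are disjoint, and their number $\ell$ satisfies $0\le j-\ell\lesssim\delta^2n$. The $n-1$ components with $a_i>\delta\mu$ have been discarded. By \eqref{eq:poincare}, the total energy of the family is therefore at most
\[
\Lambda-(n-1)\delta\mu+C\delta^2\mu n.
\]
Comparing with \eqref{eq:opt}, we get $\delta n\le1+(n-1)\delta\lesssim\delta^2n$. This is false if $\delta_0$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Choose $\delta\in\{2^{-l}\delta_0:l\ge0\}$ to maximize $\delta^{80}D(\delta)$. The maximum exists because $1\le D(\delta)\le k$. By maximality and \eqref{eq:dim}, $D=D(\delta)$ satisfies \eqref{eq:regular}.

Put $K=k/(k-j+1)$ and $\xi=(\delta_0/\delta)^{80}$. Then
\[
k\ge D\ge\xi D(\delta_0)\ge\xi(k-j+1).
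\]
Thus $1\le\xi\le K$, which gives $\delta^{-10}\lesssim K^{1/8}$ and $\log(D/\delta)\lesssim\log k$. Lemma \ref{lem:total}, applied with $\delta_0$, gives $\Lambda/D\lesssim(K\lambda+\mu)/\xi$. Since $\delta^{-2}\lesssim\sqrt\xi$, Lemma \ref{lem:exchange} yields
\[
\mu\lesssim K^{1/8}(\log^3k)\,\lambda+\sqrt K\,\lambda+\sqrt{\mu\lambda}.
\]
Absorb the last term, and use Young's inequality in the form $K^{1/8}\log^3k\le\sqrt K+\log^4k$.
\end{proof}

\begin{remark}\label{rem:local}
Theorem \ref{thm:upper} does not extend to all local minimizers. Join two copies of a connected graph by the natural perfect matching, with unit weights and masses. Take the copies as two components and leave the others empty. Each of the two ground states is constant on each copy. It is larger than $|V|^{-1/2}$ on its own copy and smaller on the other, while $\psi_\emptyset=|V|^{-1/2}$. So this partition is a strict local minimizer for every $\alpha$.

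There is nevertheless a guarantee for the algorithm. If $\alpha\ge C\sqrt k\,\lambda_k$, a partition with an empty component has energy at least $\Lambda_{k-1}^\alpha+\alpha\ge\Lambda_k^\alpha+\alpha/2$. The algorithm decreases the energy, so a run started below this level never loses a component.
\end{remark}

\begin{remark}\label{rem:two}
The factor $2$ between $\Lambda_k^\alpha$ and $\Lambda_k^\infty$ cannot be reduced by increasing $\kappa$, already for $k=2$. Take the path $0,1,\dots,\ell$ with unit weights, mass $1$ at the ends, and mass $\epsilon$ elsewhere. Fix any $\alpha$ and let $\epsilon\to0$. Linear test functions give $\lambda_2\le2/\ell$ and $\Lambda_2^\alpha\le2/\ell+o(1)$. A set containing neither end has Dirichlet eigenvalue tending to infinity, so an optimal Dirichlet partition separates the ends. If $i$ is the first vertex outside the component of $0$, its energy is at least
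\[
\frac1i+\frac1{\ell-i+1}-o(1)\ \ge\ \frac4{\ell+1}-o(1).
\]
\end{remark}

\section{Discussion and further directions}\label{sec:disc}

We have shown that, up to absolute constants, $\sqrt k\,\lambda_k$ is the smallest multiple of $\lambda_k$ above which global minimizers of the relaxation keep all $k$ components on every connected graph. For $C\log^4k\le\kappa\le\sqrt{ck}$, the worst-case number lost at $\alpha=\kappa\lambda_k$ is of order $k/\kappa^2$. The rule $\alpha=k\lambda_2$ is thus safe for global minimizers when $\lambda_k/\lambda_2$ is at most a small multiple of $\sqrt k$, although in general it can lose all but two components. Our constants are far from practical, and finding good ones would be useful.

The range of small $\kappa$ remains open. Some logarithmic term is needed in Theorem \ref{thm:gap}. On the cube $\{0,1\}^{k-1}$ with unit weights and masses, $\lambda_k=2$, and the logarithmic Sobolev inequality \cite{Gross} gives $\lambda(S)\ge\log(|V|/|S|)$. Hence $\Lambda_j^\infty\ge j\log j$, and one of the first $\lfloor k/2\rfloor$ increments is at least $\log\lfloor k/2\rfloor$. We do not know whether $\log^4k$ can be replaced by $\log k$.

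Finally, Remark \ref{rem:two} compares only the optimal values of the two problems. For large $\kappa$, the Dirichlet energy of a relaxed minimizer may be closer to $\Lambda_k^\infty$ than the factor $2$ of Theorem \ref{thm:upper}. It would be interesting to determine the best factor.

\end{document}
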